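# TWO CELLS PER PROJECTION: THE EXACT SIZE OF NETS THAT DECIDE A PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a net with one hidden layer of analytic sigmoids alternates in sign over the $R$ cells cut out by a family of hyperplanes through the origin. We show that it uses at least $R/2$ input directions, whatever its width and weights. Every finite reflection group attains this bound, so the sign of a product of $n$ inputs takes exactly $2^{n-1}$ directions, and the sign of the permutation that sorts them takes exactly $n!/2$. We also find the exact number of logistic nodes, and show that in three dimensions only reflection groups attain the bound on nodes.

---

Our subject is the size of a single hidden layer net that need only have the correct sign. Carroll and Dickinson [1] obtain nets by discretizing the inverse Radon transform, which groups the nodes into blocks:

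$$F(\mathbf x)=\sum_{j=1}^K h_j(\mathbf u_j\cdot\mathbf x).$$

The directions $\mathbf u_j$ are pairwise nonparallel, each $h_j$ is a sum of sigmoids, and $K$ is the number of *projections*. Their example is a continuous form of three variable parity. It uses four projections and twelve nodes, and they observe that it has the correct sign in every octant and vanishes on the boundaries. Boolean parity needs only one projection. Are four necessary for the continuous form, and what is the number in general?

We ask this for any arrangement $\mathcal A$ of $m$ distinct hyperplanes $\mathbf a_i\cdot\mathbf x=0$. Let $R$ be the number of its cells, and put $Q(\mathbf x)=\prod_i\mathbf a_i\cdot\mathbf x$. We say that $F$ *decides* $\mathcal A$ if it has the sign of $Q$ at every point of $[-1,1]^n$ off the hyperplanes.

Earlier exponential lower bounds constrain the values of the output, not merely its sign. Those of Eldan and Shamir [2] and of Zhu and Ren [3] concern mean square error. Lin, Tegmark and Rolnick [4] count the nodes needed when the Taylor expansion must begin with $x_1\cdots x_n$. The polynomial $Q$ itself needs $2^{n-1}$ powers of complex linear forms when it is this product [5], and $(n-1)!$ when it is the Vandermonde determinant [6]. When only the sign matters and the weights are free, Li, Reichman, Williams and Wu [7] prove a bound of order $n/\log n$, in the harder setting of Boolean inputs.

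For real inputs we obtain exact answers. By a *sigmoid* we mean any bounded, nonconstant, real analytic function on $\mathbb R$, and different nodes may use different sigmoids. Theorem 2 of the appendix shows that a sigmoidal net deciding $\mathcal A$ has $K\ge R/2$. Theorem 3 shows that this is attained when $\mathcal A$ consists of the mirrors of a finite reflection group. It also counts the nodes for the sigmoid of [1], which is $\tanh$ up to scale, allowing an output bias. In particular:

| Sign to be decided | Fewest projections | Fewest $\tanh$ nodes |
|---|---|---|
| $x_1\cdots x_n$, $n\ge2$ | $2^{n-1}$ | $2^{n-1}$ for $n$ odd, $2^n-1$ for $n$ even |
| $\prod_{i<j}(x_j-x_i)$, $n\ge3$ | $n!/2$ | $n!/2$ for $n\equiv2,3 \pmod 4$, otherwise $n!-1$ |

These costs are due to the single layer. If $\sigma''(\beta)>0$, the three nodes in $\sigma(\beta+s+t)-\sigma(\beta+s)-\sigma(\beta+t)+\sigma(\beta)$ give the sign of $st$ for small $s,t$. A tree of such units decides any arrangement with $3(m-1)$ nodes.

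The proof rests on a polytope hidden in the net. In a Taylor term of very high degree, each block contributes a power of a linear form, and the largest power swamps the others. The output can therefore vanish on a hyperplane only if two blocks tie along it. After suitable scaling, the points $\pm\mathbf u_j$ then span a polytope with a vertex for every cell. For the node count, the weight vectors form a *switching component*, a finite signed measure whose sums along all lines parallel to the $\mathbf a_i$ vanish. In the plane, the convex hull argument for these measures goes back to Rényi [8], and the extremal case is known in substance [9].

Analyticity is not needed for the question we began with. Theorem 1 gives $K\ge2^{n-1}$ for arbitrary continuous $h_j$, and $K\ge(n-1)!$ for permutations. Its algebraic part borrows the lowest term construction of [10], the leading monomial count of [11], and the device from [12] of discarding directions by differentiation. As a by-product, the Vandermonde determinant needs exactly $n!/2$ powers of *real* linear forms.

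Let us return to the example of [1]. Its four directions are $(1/4,\pm\sqrt3/4,\pm\sqrt3/2)$. With $a=x_1/4$, $b=\sqrt3x_2/4$ and $c=\sqrt3x_3/2$, the addition formulas give

$$\tanh(a+b-c)+\tanh(a-b+c)-\tanh(a+b+c)-\tanh(a-b-c)=\frac{\sinh2a\,\sinh2b\,\sinh2c}{\prod_{\pm,\pm}\cosh(a\pm b\pm c)}.$$

Thus one node in each block suffices for the signs. By Theorem 1, three blocks cannot succeed, whatever continuous functions they contain. By Theorem 2, any four directions that succeed with sigmoids are those of [1], up to scaling the coordinates.

Theorem 3 also has a converse. In three dimensions, up to a linear change of variables, the bound on nodes is attained only by the mirrors of a regular polygon (with or without its own plane), a tetrahedron, a cube or an icosahedron.

All of these results concern exact decision boundaries, and we claim nothing for nets that may err near the hyperplanes. We also leave two questions open. For permutations and arbitrary continuous $h_j$, the number of projections lies between $(n-1)!$ and $n!/2$. From dimension four on there are further arrangements attaining the bound on nodes, which we do not classify.

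## Bibliography

[1] CARROLL, S. M., DICKINSON, B. W., "Construction of Neural Nets Using the Radon Transform," *Proc. IJCNN*, 1989.

[2] ELDAN, R., SHAMIR, O., "The Power of Depth for Feedforward Neural Networks," *Proc. COLT*, 2016.

[3] ZHU, Z., REN, J., "Depth Separation and Sharp Approximation Bounds under Product Distributions," arXiv:2612.41251.

[4] LIN, H. W., TEGMARK, M., ROLNICK, D., "Why Does Deep and Cheap Learning Work So Well?" *J. Stat. Phys.* 168, 2017.

[5] RANESTAD, K., SCHREYER, F.-O., "On the Rank of a Symmetric Form," *J. Algebra* 346, 2011.

[6] TEITLER, Z., WOO, A., "Power Sum Decompositions of Defining Equations of Reflection Arrangements," *J. Algebraic Combin.* 41, 2015.

[7] LI, J., REICHMAN, D., WILLIAMS, R., WU, T., "New Gate, Weight and Wire Complexity Bounds for Sigmoid Neural Networks," arXiv:2611.21910.

[8] RÉNYI, A., "On Projections of Probability Distributions," *Acta Math. Acad. Sci. Hungar.* 3, 1952.

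[9] BIANCHI, G., LONGINETTI, M., "Reconstructing Plane Sets from Projections," *Discrete Comput. Geom.* 5, 1990.

[10] DE BOOR, C., RON, A., "On Multivariate Polynomial Interpolation," *Constr. Approx.* 6, 1990.

[11] FORBES, M., SHPILKA, A., "Explicit Noether Normalization for Simultaneous Conjugation via Polynomial Identity Testing," *Proc. RANDOM*, 2013.

[12] CARLINI, E., CATALISANO, M. V., GERAMITA, A. V., "The Solution to the Waring Problem for Monomials and the Sum of Coprime Monomials," *J. Algebra* 370, 2012.

[13] HUMPHREYS, J. E., *Reflection Groups and Coxeter Groups*, Cambridge, 1990.

[14] STEINBERG, R., "Differential Equations Invariant under Finite Reflection Groups," *Trans. Amer. Math. Soc.* 112, 1964.

[15] SUSSMANN, H. J., "Uniqueness of the Weights for Minimal Feedforward Nets with a Given Input-Output Map," *Neural Networks* 5, 1992.

## Appendix

### SWITCHING COMPONENTS IN $\mathbb R^n$

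The *rank* $r$ of $\mathcal A$ is the dimension of the span of its normals $a_i$, and we assume $r\ge2$. The arrangement is *simplicial* if every cell has $r$ walls. It is a *reflection arrangement* if it is the set of mirrors of a finite group $W$ generated by orthogonal reflections. In that case $W$ acts simply transitively on the cells, so $R=|W|$, and $Q(wx)=\det(w)Q(x)$ [13]. Moreover, the partial derivatives of $Q$ of all orders, including order zero, span a space of dimension $|W|$ [14].

A nonempty finite set $Z$ is *paired* if, for every $z\in Z$ and every $i$, the line $z+\mathbb Ra_i$ contains another point of $Z$, called a *partner* of $z$. A *switching component* is a nonzero, finitely supported family of real weights $c_z$ that sums to zero on every line parallel to a normal. Its support is paired.

We use three elementary facts.

**(A)** *Let $Z$ be finite and nonempty. Suppose that for every $x$ on a hyperplane of $\mathcal A$, the maximum of $z\cdot x$ over $Z$ is attained at least twice, as happens when $Z$ is paired. Then $\operatorname{conv}Z$ has at least $R$ vertices. If it has exactly $R$, their open normal cones are the cells.*

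The open normal cone of a vertex is the set of $x$ for which it is the unique maximizer. This cone is convex and misses the hyperplanes, so it lies in one cell. The union of these cones is dense, which gives both claims.

**(B)** *If a nonzero combination $E$ of $M$ exponentials $e^{z\cdot x}$ has lowest Taylor term $g$, then the derivatives of $g$ span a space of dimension at most $M$.*

Choose derivatives $\partial^\alpha g$ forming a basis. They are the lowest terms of the functions $\partial^\alpha E$. These functions are therefore independent, and they lie in the span of the $M$ exponentials.

**(C)** *Suppose $\sum_j\varphi_j(\ell_j(x))$ is constant near $0$, with $\varphi_j$ continuous and $\ell_j$ nonzero, pairwise nonproportional linear forms. Then each $\varphi_j$ is a polynomial near $0$.*

For each $k\ne j$, take a difference along a vector on which $\ell_k=0$ and $\ell_j=\delta$. A fixed order difference of $\varphi_j$ then vanishes near $0$ for all small steps $\delta$. By Fréchet's theorem, a continuous function with this property is a polynomial there.

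A continuous net that decides $\mathcal A$ vanishes on the hyperplanes near the origin. We begin with what this implies for general blocks.

### THEOREM 1

Let the $h_j$ be continuous. Suppose that $F$ vanishes on the hyperplanes near $0$, but not on a whole neighborhood of $0$.

(a) Let $0=V_0\subset V_1\subset\dots\subset V_{r-1}$ be subspaces spanned by normals, with $\dim V_i=i$. If $b_i$ normals lie in $V_i\setminus V_{i-1}$, then

$$K\ge\prod_{i=1}^{r-1}(1+b_i).\tag{1}$$

(b) If $F$ decides a reflection arrangement and $F(wx)=\det(w)F(x)$ near $0$ for all $w\in W$, then $K\ge|W|/2$.

### PROOF

(a) Let $\mathcal A'$ consist of the hyperplanes with normals in $V_{r-1}$, and let $Q'$ be the product of their linear forms. Choose $v$ orthogonal to $V_{r-1}$ but not to every normal. Write $x=tv+y$ with $y\perp v$. Scale the directions not orthogonal to $v$ so that $u_j\cdot x=t+p_j\cdot y$. The points $p_j\in v^\perp$ are distinct.

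Let $Z$ be the set of $p_j$ for which $h_j$ is not a polynomial near $0$, and suppose first that $Z$ is nonempty. Restrict $F$ to a hyperplane $a_i^\perp$ of $\mathcal A'$ and merge proportional forms. The forms merged with $t+p_j\cdot y$ are those with $p_k-p_j\in\mathbb Ra_i$. By (C), their functions $h_k$ add up to a polynomial near $0$. Hence $Z$ is paired for $\mathcal A'$, and by (A), $K$ is at least the number of cells of $\mathcal A'$.

This number is at least the right side of (1). Indeed, a generic line orthogonal to $V_{i-1}$ but not to $V_i$ crosses the $b_i$ new hyperplanes at distinct points. They therefore cut each earlier cell into at least $1+b_i$ pieces.

Now suppose $Z$ is empty. Near $0$, the derivative $\partial_tF$ is a polynomial vanishing on $\mathcal A'$. It is not zero, since otherwise $F$ would be constant along $v$ and zero on a hyperplane transverse to $v$. Take a nonzero homogeneous part,

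$$\sum_jc_j(t+p_j\cdot y)^d=\sum_{k=0}^d\binom dk t^{d-k}g_k(y),\qquad g_k=\sum_jc_j(p_j\cdot y)^k.$$

The first nonzero $g_k$, call it $g$, is divisible by $Q'$. Up to a factor, it is the lowest term of $\sum c_je^{p_j\cdot y}$.

Choose coordinates so that $y_1,\dots,y_i$ span the linear forms given by $V_i$. Order monomials lexicographically, with later variables larger. The leading monomial $y^\gamma$ of $g$ is a multiple of $\prod y_i^{b_i}$. For $\alpha\le\gamma$, the derivatives $\partial^\alpha g$ have distinct leading monomials $y^{\gamma-\alpha}$, so they are independent. Now (B) gives (1).

(b) A polynomial that transforms by $\det w$ vanishes on the mirrors and is divisible by $Q$. The Laplacian of $Q$ is such a polynomial of lower degree, so $Q$ is harmonic.

Put $\psi(s)=(\delta^2-s)_+^{m+1}$ with $\delta$ small, and let $G$ be the convolution of $F$ with $\psi(|x|^2)$. It has the same directions and symmetry as $F$, and its blocks are of class $C^m$. Hobson's identity for a harmonic form of degree $m$ reads

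$$Q(\partial)\,\psi(|x|^2)=2^m\psi^{(m)}(|x|^2)\,Q(x).$$

Since $\psi^{(m)}$ has one sign and $QF>0$ almost everywhere near $0$, we get $Q(\partial)G(0)\ne0$. The Taylor term of $G$ of degree $m$ is therefore a nonzero multiple of $Q$. Taking $|u_j|=1$, we have

$$Q=\sum_jc_j(u_j\cdot x)^m.$$

Powers of the Laplacian give $\sum c_j(u_j\cdot x)^{m-2k}=0$ for $1\le k\le m/2$. Thus $\sum c_j(e^{u_j\cdot x}+(-1)^me^{-u_j\cdot x})$ has lowest term $2Q/m!$. By (B), $2K\ge|W|$. ■

For the coordinate hyperplanes all $b_i=1$, so (1) is $2^{n-1}$. For the hyperplanes $x_i=x_j$ we may take $b_i=i$, so (1) is $(n-1)!$. With analytic blocks we can count all of the cells.

### THEOREM 2

Let the $h_j$ be analytic near $0$. Suppose that near $0$ the net $F$ vanishes on the hyperplanes and is not a polynomial. Then $K\ge R/2$. If equality holds, suitable multiples of the $\pm u_j$ are the vertices of a centrally symmetric polytope whose open normal cones are the cells.

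### PROOF

Every Taylor term $f_d=\sum_jc_{jd}(u_j\cdot x)^d$ vanishes on the hyperplanes, and infinitely many are nonzero. Scale these so that $\max_j|c_{jd}|=1$. Pass to a subsequence along which $|c_{jd}|^{1/d}$ tends to a limit $\tau_j$ for every $j$. Then $\max_j\tau_j=1$. Let $Z=\{\pm\tau_ju_j\}$.

Suppose $z\cdot x$ has a unique maximizer on $Z$. Then for some $j$ the number $\tau_j|u_j\cdot x|$ is positive and exceeds $\tau_k|u_k\cdot x|$ for all $k\ne j$. For large $d$ in the subsequence, the $j$th term of $f_d(x)$ exceeds all the others together. Hence $f_d(x)\ne0$, and $x$ lies on no hyperplane. So (A) applies, and $\operatorname{conv}Z$ has at most $2K$ vertices. ■

A sigmoidal net that decides $\mathcal A$ is bounded, analytic and nonconstant, so it is not a polynomial and the theorem applies. For the coordinate hyperplanes, equality makes the support function of the polytope even and linear on each orthant. It is then $\sum c_i|x_i|$, and the directions are $(\pm c_1,\dots,\pm c_n)$.

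To construct nets, take a switching component whose moment $\sum c_z(z\cdot x)^m$ is not identically zero. Given a sigmoid $\sigma$, choose $\beta$ with $\sigma^{(m)}(\beta)\ne0$ and put

$$\Phi(x)=\sum_zc_z\,\sigma(\beta+z\cdot x).\tag{2}$$

This vanishes on the hyperplanes, so $\Phi=QG$ with $G$ analytic near $0$. The moment condition gives $G(0)\ne0$. Hence one of $\pm\Phi(\varepsilon x)$ decides $\mathcal A$ for small $\varepsilon$.

Every arrangement has such a component. For each $s\in\{\pm1\}^m$, put weight $\prod s_i$ at $\sum s_ia_i$, as in [4]. The moment is $2^mm!\,Q$. The least number $N(\mathcal A)$ of nodes in a net

$$c+\sum_{j=1}^N\alpha_j\tanh(w_j\cdot x+\beta_j)\tag{3}$$

that decides $\mathcal A$ is thus finite. This brings us to the main result.

### THEOREM 3

Let $N_0=R/2$ if $m$ is odd, and $N_0=R-1$ if $m$ is even.

(a) Every arrangement has $N(\mathcal A)\ge N_0$.

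(b) A reflection arrangement has $N(\mathcal A)=N_0$. For every sigmoid, the least number of projections that decide it is $R/2$.

(c) Suppose $N(\mathcal A)=N_0$, and that $\mathcal A$ is simplicial or has rank at most three. Then a linear change of variables makes $\mathcal A$ a reflection arrangement.

### PROOF

(a) Take a minimal net (3). Its $\alpha_j$ and $w_j$ are nonzero, its affine forms are distinct up to sign, and we may assume $\beta_j\ge0$. Sussmann [15] shows that the constant $1$ and the functions $\tanh\ell$ are linearly independent when $\ell$ ranges over nonconstant affine forms that are distinct up to sign. For each bias that occurs, define a measure by

$$\mu_\beta=\sum_{\beta_j=\beta}\alpha_j(\delta_{w_j}-\delta_0)\quad(\beta>0),\qquad \mu_0=\sum_{\beta_j=0}\alpha_j(\delta_{w_j}-\delta_{-w_j}).$$

By analyticity the net vanishes on all of $a_i^\perp$. Independence on this hyperplane shows that each measure sums to zero on every line parallel to $a_i$ that misses the origin. Its total mass is zero, so the same holds on the line through the origin.

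Each measure is thus a switching component, and has at least $R$ points by (A). So a positive bias is shared by at least $R-1$ nodes, and the bias zero by at least $R/2$. If all biases are zero, then $c=F(0)=0$ and $F$ is odd, which is impossible for even $m$.

(b) Let $w_0\in W$ carry a cell to its negative, so that $w_0^2=1$. Take $\rho_0$ in that cell. Then $\rho=\rho_0-w_0\rho_0$ is in the cell and $w_0\rho=-\rho$. Evaluating $Q$ gives $\det w_0=(-1)^m$.

Put weight $\det w$ at $w\rho$. The reflections pair these points with opposite weights, so this is a switching component. Applying $Q(\partial)$ to its moment gives $m!\,|W|\,Q(\rho)\ne0$. The orbit is symmetric about $0$, so (2) uses $R/2$ projections, which is optimal by Theorem 2.

For odd $m$ we have $\tanh^{(m)}(0)\ne0$. We take $\beta=0$, and opposite points combine to give $R/2$ nodes. For even $m$, translate the component by $-\rho$. The moment is unchanged, since the lower moments are divisible by $Q$ and hence zero. One term of (2) becomes constant, leaving $R-1$ nodes.

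(c) **The polytope.** The proof of (a) supplies a switching component whose support $Z$ has exactly $R$ points. Every nonempty slice of $Z$ parallel to the span of the normals is paired. By (A) there is only one such slice, so we may assume $r=n$.

Again by (A), $Z$ is the vertex set of a polytope $P$ whose open normal cones are the cells. Its edges are parallel to normals, and every normal occurs. The cells at the ends of an edge are separated only by the hyperplane orthogonal to it. A line contains at most two vertices, so partners are unique and have opposite weights. In particular the ends of an edge have opposite weights.

**(D)** *Let $\dots,z_0,z_1,\dots$ be the vertices of a convex polygon in cyclic order. If each has a partner among them in the direction $z_1-z_0$, then the partner of $z_l$ is $z_{1-l}$.*

This holds because the two chains rising from the edge $z_0z_1$ visit the same heights in the same order. It applies to every edge of every two-dimensional face of $P$. These faces therefore have an even number of sides, with opposite sides parallel.

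**Local reflections.** Call a vertex *simple* if it has $n$ edges. Let $p$ be simple, with edge vectors $e_1,\dots,e_n$. For $j\ne k$, write the partner of $p+e_k$ along $e_j$ as

$$p+e_k+\lambda_{jk}e_j,\qquad\lambda_{jk}>0.$$

Let $T_i$ be the affine map taking $p$ to $p'=p+e_i$, with linear part

$$e_i\mapsto e_i'=-e_i,\qquad e_j\mapsto e_j'=e_j+(\lambda_{ij}-1)e_i\quad(j\ne i).$$

It is a reflection that moves points parallel to $e_i$. By (D), the $e_j'$ are edge vectors at $p'$. We claim that if $p'$ is simple, its numbers $\lambda'$ equal the numbers $\lambda$.

In the face spanned by $e_i,e_j$, put $z_{-1}=p+e_j$, $z_0=p$ and $z_1=p'$. By (D), $z_2-z_{-1}=\lambda_{ij}e_i$, and reading this chord backwards gives $\lambda'_{ij}=\lambda_{ij}$. The points

$$z_{-2}=z_1+\lambda_{ji}e_j,\qquad z_3=z_0+\lambda'_{ji}e_j'$$

are partners along $e_i$, so $\lambda'_{ji}=\lambda_{ji}$. These two equalities use only the polygon, and can be repeated all the way around it. The face is therefore determined by $p,e_i,e_j,\lambda_{ij},\lambda_{ji}$, and $T_i,T_j$ act on it as generators of a dihedral group.

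Now let $j,k\ne i$, and suppose $\lambda_{jk}<\lambda'_{jk}$. Put

$$z=p+e_k+\lambda_{jk}e_j,\qquad z'=p'+e_k'+\lambda_{jk}e_j'.$$

The point $z'$ lies strictly between two vertices. It also lies on the line $z+\mathbb Re_i$ and in a facet transverse to that line, so it is an end of the chord that $P$ cuts from the line. But the ends of this chord are the vertex $z$ and its partner, a contradiction. Interchanging $p$ and $p'$ completes the claim.

Call a product $w$ of the $T_i$ *good* if $wp$ is a simple vertex and $w$ carries the edges at $p$ to the edges at $wp$, with the same numbers $\lambda$. The neighbors of $wp$ are then the points $wT_ip$. By the claim, $wT_i$ is good as soon as $wT_ip$ is simple.

If all products are good, then $Z$ is the orbit of $p$. The $T_i$ generate a finite group of affine symmetries of $P$, with a reflection along every edge. The transposes of the linear parts permute the cells, and every hyperplane of $\mathcal A$ is the mirror of one of them. In coordinates making this group orthogonal, $\mathcal A$ is closed under reflection in its own hyperplanes, so it is a reflection arrangement [13]. This settles the simplicial case, which includes rank two.

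**Rank three.** We must find a vertex $p$ for which all products are good. For a simple vertex $p$, let $G$ be the face spanned by $e_2,e_3$, and let it have $2k$ sides.

**(E)** *$T_1$ carries the four edges of $G$ nearest to $p$ to edges of $P$.*

Let $G'$ be the face spanned by $e_1,e_2$, with outer normal $x_0$. The hyperplanes containing $x_0$ cut space into sectors, one for each vertex of $G'$. Let $Z_1$ be the set of vertices at which $z\cdot x_0$ takes its second largest value. It is paired for these hyperplanes and is the vertex set of a convex polygon.

Each $q\in Z_1$ has a higher neighbor, necessarily in $G'$. That neighbor has the opposite weight, and its cell lies in the same sector as the cell of $q$. By the proof of (A), the open normal cone of $q$ in the polygon lies in this sector too. Thus $Z_1$ falls into nonempty cyclic runs, one for each sector, with signs constant on each run and alternating between runs.

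Consecutive runs are joined by an edge of the polygon parallel to a normal. By (D), pairing along this edge reverses the cyclic order, and it also reverses signs. Hence all runs have the same length. That length is one, because $p$ has only one neighbor off $G'$. So every vertex of $G'$ has exactly one neighbor in $Z_1$, and corresponding sides of the two polygons are parallel.

Number $G$ so that $z_{-1}=p+e_3$, $z_0=p$ and $z_1=p+e_2$. The consecutive vertices $z_1,p,T_1p,T_1z_1$ of $G'$ have as neighbors in $Z_1$ the points $z_2,z_{-1},T_1z_{-1}$ and a fourth point $y$. Here $y-T_1z_{-1}$ is parallel to $e_2'$, and by (D), $y-z_2$ is parallel to $e_1$. These conditions force $y=T_1z_2$. So $T_1$ carries $z_0z_1$ and $z_1z_2$ to edges. Interchanging $e_2$ and $e_3$ completes the proof of (E).

**(F)** *If $T_1$ carries $k+1$ consecutive edges of $G$, including both at $p$, to edges of $P$, then $T_1p$ is simple.*

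The image path lies in a plane. Let $X$ be the line through $0$ orthogonal to it. The cells along the path all lie in one cell $O$ of the hyperplanes not containing $X$. The first and last edges cross the same hyperplane $H$, while the second crosses a hyperplane $H'$ that the path crosses only once. So $O\cap H$ has points on both sides of $H'$, and by convexity $O$ contains a nonzero point of $H\cap H'=X$.

That point is in the closure of every cell along the path, so the path lies in a face. Every two of the edges $e_1',e_2',e_3'$ now span a face at $T_1p$, which leaves room for no other edge. This proves (F).

Together, (E) and (F) show that if $w$ is good, then $wT_i$ is good whenever the face at $p$ omitting $e_i$ has at most six sides.

For a vertex $z$ put

$$\kappa(z)=1-\frac{\deg z}2+\sum_{\Gamma\ni z}\frac1{|\Gamma|},$$

where $|\Gamma|$ is the number of sides of the face $\Gamma$. Euler's formula gives $\sum\kappa(z)=2$. A nonsimple vertex lying on $h$ hexagons has $\kappa\le-h/12$. A vertex with $\kappa>0$ is therefore simple, with face sizes

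$$(4,4,2k),\quad(4,6,6),\quad(4,6,8)\quad\text{or}\quad(4,6,10).$$

Label its edges so that these faces are spanned by $(e_1,e_3)$, $(e_1,e_2)$ and $(e_2,e_3)$, in that order. Right multiplication by $T_2$ or $T_3$ then preserves goodness, and only $T_1$ is in question.

If $e_i,e_j$ span a face with $2l$ sides, then $(T_iT_j)^l=1$. Indeed, this map fixes the plane of the face and the transverse line in which the two mirrors meet.

In the case $(4,6,6)$, $T_1$ also preserves goodness. In the case $(4,4,2k)$, $T_1$ commutes with $T_2$ and $T_3$. Applying (E) at every vertex of $G$ shows that $T_1$ carries all edges of $G$ to edges, so (F) applies. The same argument works at $wp$ for every good $w$. Either case finishes the proof.

We may therefore assume that every vertex with $\kappa>0$ is of the last two kinds, and so has $\kappa\le1/24$. Suppose that each such vertex $p$ had a nonsimple neighbor $p+e_1$, and transfer $\kappa(p)$ to that neighbor. The transfer runs along an edge of a hexagon, so a vertex on $h$ hexagons receives at most $2h/24$. This gives $\sum\kappa\le0$, a contradiction. Hence there is such a $p$ for which $1$ and $T_1$ are both good.

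It remains to show that if $w$ and $wT_1$ are good, so are $wT_3T_1$ and $wT_2T_1$. The first equals $wT_1T_3$. For the second, apply (E) at the vertices given by the good products $wT_2$, $wT_2T_3$ and $wT_1T_2$. Since $T_3T_1=T_1T_3$ and $T_1T_2T_1=T_2T_1T_2$, each of

$$wT_2T_1,\qquad wT_2T_1T_3,\qquad wT_2T_1T_2$$

carries the four edges of $G$ nearest to $p$ to edges. Hence $wT_2T_1$ does so for the six nearest edges. As $k+1\le6$, (F) shows that $wT_2T_1$ is good. By induction all products are good. ■

The hypothesis in (c) cannot be dropped. For even $n\ge4$, take $n+1$ normals that span $\mathbb R^n$ and sum to zero. There are $2^{n+1}-2$ cells, and some have $n+1$ walls, so no change of variables makes this a reflection arrangement. In the general construction following (2), two of the points $\sum s_ia_i$ fall at the origin and cancel. With $\beta=0$ the others combine into $2^n-1=R/2$ nodes.
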